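# MINIMAX SOURCE LOCALIZATION WITH AN UNKNOWN PATH-LOSS LAW VIA PAIRWISE AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel averaging estimator of Rabbat, Nowak and Bucklew locates an isotropic source from $n$ uniformly deployed sensors with variance of order $1/n$. We show that averaging over pairs of sensors can be polynomially more accurate, even at a fixed noise level. We assume an interior source, bounded i.i.d. noise, and an unknown attenuation law whose local path-loss exponent stays between two positive constants all the way to the source. Our estimator has a closed form and is unbiased given that some sensor exceeds a detection threshold. If the noise is absent or has finite Fisher information, its mean squared error is locally minimax up to a constant factor, in every dimension $d\ge2$. In the plane, with fixed noise and attenuation of order $r^{-\beta}$, the rate is $n^{-(3\beta+2)/(\beta+2)}$ for $\beta<2$, $1/(n^2\log n)$ for $\beta=2$, and $n^{-4(\beta+1)/(\beta+4)}$ for $\beta>2$. For the planar inverse-square law we also find the estimator's asymptotic variance constant.

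## 1. LOCALIZATION VIA PAIRWISE AVERAGING

A sensor network that locates a source from received signal strength (RSS) seldom knows how the signal decays with distance. In [1], Rabbat, Nowak and Bucklew address this with the kernel average $\sum_j x_jg(y_j)/\sum_j g(y_j)$ of the sensor locations $x_j$, where $y_j$ are the readings. Their main theorem states that, without noise, this estimator is unbiased and $n$ times its variance tends to an explicit constant. They give a similar formula for bounded noise. Wang et al. analyze related weighted centroids in [2], and Ma and Xia study averaging with additional angle measurements in [3].

Patra, Banerjee and Michailidis [4] obtain a $\sqrt n$-consistent estimator for an unknown, smooth, bounded, monotone law. For Lipschitz laws, Chen and Mitra [5] bound the squared error by powers between $n^{-3/2}$ and $n^{-2}$ when there is no noise, but at fixed noise their bounds decay no faster than $n^{-1/2}$. Yedavalli and Krishnamachari [6] localize from the ordering of the readings and show that only $O(n^4)$ orderings are feasible in the plane. Arias-Castro, Berenfeld and Kane [7] prove consistency of localization from exact orderings. We know of no earlier polynomial improvement on $1/n$ at fixed noise with a nonparametric law.

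This paper determines the optimal rate for laws that grow near the source as the RSS law $\alpha r^{-\beta}$ of [1] does. Let $d\ge2$ and $0<R<1/2$. The source is $\theta\in\Theta=[R,1-R]^d$, and $x_1,\dots,x_n$ are i.i.d. uniform on $[0,1]^d$. The readings are
$$y_j=f(r_j)+w_j,\qquad r_j=\|x_j-\theta\|,$$
where the $w_j\in[0,\sigma]$ are i.i.d. and independent of the locations. We allow $\sigma=0$. The unknown law $f>0$ satisfies, for some $0<b\le B$,
$$(r'/r)^b\le f(r)/f(r')\le (r'/r)^B\qquad(0<r<r').\tag{A1}$$
This covers power laws and multi-slope models, and requires no further smoothness. It excludes bounded laws, which [1] allows. Section 4 shows that for Lipschitz laws and regular noise the order $1/n$ cannot be improved.

To motivate the estimator, suppose that there is no noise and that two readings agree. Then $\theta$ lies on the perpendicular bisector of the two sensors, whatever $f$ is. This geometric fact has been used for localization in [8, 9], and matching observations to eliminate an unknown link is familiar in econometrics [10]. Readings never agree exactly, and noise creates false matches, so the question is how to weight approximate bisectors.

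We use a threshold $y_{\min}$ and a bandwidth $h$ such that, for some $\Lambda\ge1$,
$$f(R)+\sigma\le y_{\min}\le\Lambda f(R),\qquad \sigma/\Lambda\le h\le\Lambda\sigma.\tag{A2}$$
As in [1], the threshold removes boundary effects. For fixed $f$ and $\sigma>0$, any fixed $h>0$ and $y_{\min}\ge f(R)+\sigma$ satisfy (A2) for some $\Lambda$.

Relabel the sensors so that $y_1>y_2>\cdots$. Call a sensor *active* if its reading exceeds $y_{\min}$, and let $N$ be the number of active sensors. Choose a budget $1\le m\le n$ and put $K=\min(\lfloor N/2\rfloor,m)$. With $s_k=(k/n)^{1/d}$, define for $k\le K$
$$D_k=x_{2k-1}-x_{2k},\qquad \ell_k=\log\frac{y_{2k-1}}{y_{2k}}+\frac h{y_{2k}},\qquad g_k=s_k^{-4}\ell_k^{-2}.$$
The estimator is a matrix-weighted average of midpoints:
$$\tilde\theta=A^{-1}\sum_{k\le K}g_kD_kD_k^T\,\frac{x_{2k-1}+x_{2k}}2,\qquad A=\sum_{k\le K}g_kD_kD_k^T.\tag{1}$$
As a safeguard, we let $\hat\theta$ be the projection of $\tilde\theta$ onto the closed unit ball centered at $x_1$. If $K<d$, we set $\hat\theta=x_1$.

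Its accuracy is governed by
$$J_m=\sum_{k=1}^m a_k,\qquad a_k=\frac{s_k^{-2}}{(\eta_k+k^{-2})(\eta_k+k^{-1})},\qquad \eta_k=\frac{\sigma}{f(s_k)}.\tag{2}$$
Here $\eta_k$ is roughly the noise-to-signal ratio at the $k$th nearest sensor. Theorem 1 shows that, with $m=n$, the mean squared error is $O(1/J_n)$. Theorem 2 shows that, if the noise is absent or has finite Fisher information, no estimator does better throughout any neighborhood of $f$ defined by bounds on gain and exponent. Section 5 evaluates these bounds for power laws.

## 2. DECENTRALIZED COMPUTATION

Once the pairs are formed, $A$ and the vector sum in (1) are sums of local terms. Both can be found by consensus averaging [11], after which each node solves a $d\times d$ linear system.

Forming the pairs is a step that the estimator of [1] does not need. One way to do it is for each node to store the $2m$ largest active readings it has heard, with their locations, and to merge this list with those of its neighbors in each round. On a connected graph all lists agree after as many rounds as the diameter, and each node can then evaluate $\hat\theta$ itself. Section 5 shows that $m=\lceil\sqrt n\rceil$ retains the optimal rate in the plane for fixed noise and $2\le\beta\le4$.

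## 3. BASIC PROPERTIES

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,b,B,R,\Lambda$, and $\asymp$ means equality up to such constants. We write $\omega_d$ for the volume of the unit ball.

**Theorem 1** *Assume (A1) and (A2). For every $\theta\in\Theta$, we have $\mathbb P(N=0)\le e^{-cn}$, $\mathbb E[\hat\theta\mid N\ge1]=\theta$, and*
$$\mathbb E\|\hat\theta-\theta\|^2\le C/J_m+Ce^{-cm}.$$
*In particular, for $m=n$ the mean squared error is at most $C/J_n$.*

*Remark:* The estimator of [1] is also defined only when some sensor is active. The weights in (1) use neither the signal strength nor the path-loss exponent.

### 3.1. Two Lemmas

For $\delta>0$, put $\delta_k=\delta/s_k$ and
$$\psi_k=\frac{\delta_k^2}{(\eta_k+\delta_k)(\eta_k+\delta_k+k^{-1})},\qquad \Psi_m(\delta)=\sum_{k=1}^m\psi_k.$$
This function controls both the upper and the lower bound. We use the same formulas for real $k>0$. Since $\sigma\le\Lambda f(R)$, we have $\eta_k\le C$ for $k\le Cn$. It follows that $cn^{2/d}\le J_n\le n^4$.

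**Lemma 1** *There is $\gamma=\gamma(d,B)$ such that, with $\nu=\gamma+4$:*

*(a) $a_k/a_{k'}$ and $\psi_k/\psi_{k'}$ are at most $\max(k/k',k'/k)^\gamma$.*

*(b) $\Psi_m(\delta)\le2\delta^2J_m+4\delta\sqrt{J_m}$.*

*(c) If $1\le t\le m$ is an integer and $\delta^2J_m\ge t^\nu$, then $\Psi_m(\delta)\ge ct$.*

*Proof:* (a) Powers of $k$ satisfy such a bound. So does $\eta_k$ when $\sigma>0$, by (A1). Sums, products and reciprocals preserve the property.

(b) If $\eta_k+\delta_k\ge k^{-2}$, then $\psi_k\le2\delta^2a_k$. Let $k_*$ be the largest remaining index, if there is one. Since $\psi_k\le k\delta_k$ and $k\delta_k$ increases with $k$, the remaining terms sum to at most $k_*^2\delta/s_{k_*}$. For $k\le k_*$ we have $\eta_k\le\eta_{k_*}\le k^{-2}$, so $a_k\ge k^3/(4s_{k_*}^2)$. Hence $J_m\ge k_*^4/(16s_{k_*}^2)$, which proves (b).

(c) By (a), $J_m\le t^{\gamma+1}\sum_{k=t}^ma_k$. Suppose first that $\delta_k\le t(\eta_k+k^{-2})$ for all $t\le k\le m$. Then $\psi_k\ge\delta^2a_k/(4t^2)$ on this range, and $\Psi_m(\delta)\ge t/4$.

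Otherwise some $k$ in the range has $\delta_k>t(\eta_k+k^{-2})$. For this $k$, $\psi_k\ge\min(1,k\delta_k)/6\ge t/(6k)$. Summing over the indices in $[k/2,k]$ and using (a) finishes the proof. ∎

Let $T(y)$ be the probability that a given sensor reads more than $y$. This function is continuous, so the $U_j=T(y_j)$ are the increasing order statistics of $n$ uniform variables. By Rényi's representation [12], the variables
$$E_j=j\log(U_{j+1}/U_j),\qquad 1\le j<n,$$
are independent standard exponentials. Also, $N$ is binomial with success probability $p=T(y_{\min})$.

**Lemma 2** *We have $p\ge c$. Whenever the sensors involved are active,*
$$r_j<R,\qquad y_j/\Lambda\le y_j-\sigma\le f(r_j)\le y_j,\qquad r_j^d\asymp U_j,\qquad\log(y_j/y_{j+1})\asymp E_j/j.$$
*For an integer $j_0\ge1$, the variable*
$$Z=\max\Big\{1,\ \max_{j}\frac{nU_j}{j},\ \max_{j\ge j_0}\frac{j}{nU_j}\Big\}$$
*has moments of every order less than $j_0$ bounded uniformly in $n$.*

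*Proof:* For $y\ge y_{\min}$, (A2) gives $y-\sigma\ge\max(f(R),y/\Lambda)$. This yields the first two relations, and also
$$T(y)=\omega_d\,\mathbb E\big[f^{-1}(y-w)^d\big].$$
Both $r_j$ and $(U_j/\omega_d)^{1/d}$ lie between $f^{-1}(y_j)$ and $f^{-1}(y_j/\Lambda)\le\Lambda^{1/b}f^{-1}(y_j)$, so $r_j^d\asymp U_j$. Likewise $p\ge\omega_dR^d\Lambda^{-d/b}$.

For $y'>y\ge y_{\min}$ and $w\in[0,\sigma]$,
$$\log\frac{y'}y\le\log\frac{y'-w}{y-w}\le\Lambda\log\frac{y'}y.$$
By (A1), the ratio of $\log(T(y)/T(y'))$ to $\log(y'/y)$ therefore lies in $[d/B,d\Lambda/b]$. This gives the fourth relation.

Finally, binomial tail bounds give $\mathbb P(U_j>zj/n)\le e^{-zj/8}$ and $\mathbb P(U_j\le j/(zn))\le(e/z)^j$ for $z\ge2e$. Summing over $j$ gives $\mathbb P(Z>z)\le C(j_0)z^{-j_0}$. ∎

### 3.2. Proof of Theorem 1

**Symmetry.** Let $\mathcal G$ be generated by all distances and readings. Given $\mathcal G$, the directions $u_j=(x_j-\theta)/r_j$ of the active sensors are independent and uniform, because $r_j<R$. If $N\ge1$, reflecting all active sensors through $\theta$ preserves this conditional law and changes the sign of $\hat\theta-\theta$. The error is always at most $\max(2,\sqrt d)$, so unbiasedness follows. Moreover, $\mathbb P(N=0)=(1-p)^n\le e^{-cn}$.

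Since the error is bounded, we may assume from now on that $m$ exceeds a large constant.

For $k\le K$, let $\chi_k=1\{u_{2k-1}^Tu_{2k}\le0\}$. For $k>K$, let $\chi_k$ be an auxiliary fair coin. The $\chi_k$ are then independent fair coins, independent of $\mathcal G$. Let $\mathcal H$ be generated by $\mathcal G$, the $\chi_k$ and the $\|D_k\|$. Rotating each pair separately about $\theta$ shows that, given $\mathcal H$, the vectors $v_k=D_k/\|D_k\|$ are independent and uniform. In particular, $A$ is almost surely invertible when $K\ge d$.

Put $e_k=(r_{2k-1}^2-r_{2k}^2)/2$. Since $D_k^T\big((x_{2k-1}+x_{2k})/2-\theta\big)=e_k$,
$$\tilde\theta-\theta=A^{-1}\sum_{k\le K}g_ke_kD_k.$$
Condition on $\mathcal H$ and on the matrices $v_kv_k^T$. This fixes $A$ and leaves the signs of the $D_k$ independent and symmetric. The conditional second moment of $\|\tilde\theta-\theta\|$ is therefore
$$V=\operatorname{tr}(A^{-2}Q),\qquad Q=\sum_{k\le K}g_k^2e_k^2D_kD_k^T,\tag{3}$$
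and the conditional fourth moment is at most $3V^2$.

**The weights.** Set $q=(4B+12)/d$, and use Lemma 2 with an integer $j_0>2q$. Both $f(r_{2k-1})$ and $f(r_{2k})$ lie in $[y_{2k}-\sigma,y_{2k-1}]$. Hence
$$b\,\Big|\log\frac{r_{2k-1}}{r_{2k}}\Big|\le\log\frac{y_{2k-1}}{y_{2k}}+\frac{\Lambda\sigma}{y_{2k}}\le\Lambda^2\ell_k.$$
Both distances are at most $CZ^{1/d}s_k$, so $|e_k|\le CZ^{2/d}s_k^2\ell_k$. Consequently
$$g_ke_k^2\le CZ^{4/d},\qquad V\le CZ^{4/d}\operatorname{tr}A^{-1}.\tag{4}$$

Next, $h/y_{2k}\le\Lambda\sigma/f(r_{2k})\le CZ^{B/d}\eta_k$, so $\ell_k\le CZ^{B/d}(E_{2k-1}/k+\eta_k)$. Also $\|D_k\|^2\ge\chi_kr_{2k}^2$. For $j_0\le k\le K$, it follows that
$$g_k\|D_k\|^2\ge cZ^{-(2B+2)/d}X_k,\qquad X_k=\frac{\chi_k}{s_k^2(E_{2k-1}/k+\eta_k)^2}.\tag{5}$$
The $X_k$ are defined for all $k\le n/2$ and are independent.

**The total weight is rarely small.** Put $\zeta=\eta_k+\delta_k$. The event $\{\chi_k=1,\ E_{2k-1}\le k\zeta\}$ has probability at least $\zeta/(2(\zeta+k^{-1}))$. On it, $\delta^2X_k\ge\delta_k^2/(4\zeta^2)$, and the right side is at most $1/4$. Thus
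$$\mathbb E\big[1-e^{-\delta^2X_k}\big]\ge\psi_k/16.$$

Let $\kappa=p/4$ and $M=d+4$. For $1\le i\le M$, define
$$\mathcal K_i=\{j_0\le k\le\kappa m:\ k\equiv i \bmod M\},\qquad S_i=\sum_{k\in\mathcal K_i}X_k.$$
Map each $k\le m$ to an element of $\mathcal K_i$ nearest to $\kappa k$. This map has bounded fibers and changes $k$ by a bounded factor. By Lemma 1(a), $\sum_{k\in\mathcal K_i}\psi_k\ge c\Psi_m(\delta)$. Independence now gives
$$\mathbb Ee^{-\delta^2S_i}\le e^{-c\Psi_m(\delta)}.$$
Take $\delta^2=t^\nu/J_m$, and apply Lemma 1(c) and Markov's inequality. For $W=J_m/\min_iS_i$, we obtain
$$\mathbb P(W\ge t^\nu)\le Ce^{-ct},\qquad t=1,\dots,m.$$
A binomial tail bound gives $\mathbb P(K<\kappa m)\le e^{-cn}$. The $\mathcal H$-measurable event $\Omega=\{K\ge\kappa m,\ W<m^\nu\}$ therefore satisfies
$$\mathbb P(\Omega^c)\le Ce^{-cm},\qquad\mathbb E[W^41_\Omega]\le C.\tag{6}$$

**Inverting $A$.** On $\Omega$, (5) gives
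$$A\succeq cZ^{-(2B+2)/d}\,\frac{J_m}W\,P,\qquad P=\sum_{i=1}^M\sum_{k\in\mathcal K_i}\frac{X_k}{S_i}v_kv_k^T.$$
The matrix $P$ is a convex combination, with $\mathcal H$-measurable coefficients, of matrices $\sum_{i=1}^Mv_{k_i}v_{k_i}^T$ with distinct indices $k_i$. The function $F(P)=(\operatorname{tr}P^{-1})^2$ is convex on positive definite matrices. Hence $\mathbb E[F(P)\mid\mathcal H]\le\mathbb EF(\sum_{i=1}^Mv_iv_i^T)$, where $v_1,\dots,v_M$ are independent and uniform.

To bound the last expectation, write $v_i=z_i/\|z_i\|$ with $z_i$ standard Gaussian. Since $\mathbb E[z_iz_i^T\mid v_i]=d\,v_iv_i^T$, Jensen's inequality bounds it by $d^2\,\mathbb EF(\sum_iz_iz_i^T)$. Each diagonal entry of the inverse of this Wishart matrix is the reciprocal of a chi-squared variable with $M-d+1=5$ degrees of freedom. These entries have finite second moments, so the expectation is finite.

Combining this with (4), (6), Lemma 2 and the Cauchy–Schwarz inequality gives
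$$\mathbb E[V^21_\Omega]\le CJ_m^{-2}\,\mathbb E[Z^qW^21_\Omega]\le CJ_m^{-2}.\tag{7}$$
On $\Omega$ the unit ball about $x_1$ contains $\theta$, so the projection cannot increase the error. Therefore
$$\mathbb E\|\hat\theta-\theta\|^2\le\mathbb E[V1_\Omega]+C\,\mathbb P(\Omega^c)\le C/J_m+Ce^{-cm}.$$
For $m=n$, the second term is absorbed by the first because $J_n\le n^4$. ∎

## 4. COMPARISON WITH OTHER ESTIMATORS

No choice of kernel in [1] gives a polynomial gain in the plane, even if the kernel depends on $n$. For a kernel supported on active readings, the conditional variance given $\mathcal G$ is
$$\frac{\sum_jr_j^2g(y_j)^2}{(\sum_jg(y_j))^2}\ge\frac1{\sum_jr_j^{-2}}.$$
For a given sensor, $\mathbb P(r^{-2}>t)=\pi/t$ for large $t$. By the weak law of large numbers for such tails, the right side is $(1+o_P(1))/(\pi n\log n)$.

We now compare (1) with arbitrary estimators, including least squares fitted to a nominal law. Write $\mathrm{Hel}^2$ for the squared $L^2$ distance between square roots of densities. We assume that either $\sigma=0$ or
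$$\mathrm{Hel}^2(w,w+t)\le\mathcal I\,t^2/\sigma^2\quad\text{for all }t.\tag{A3}$$
This holds when the noise has finite Fisher information, for instance when $w/\sigma$ has density $2\sin^2(\pi s)$ on $[0,1]$.

If $f$ were Lipschitz and $\sigma>0$, two sources at distance $\delta$ would give data with $\mathrm{Hel}^2=O(n\delta^2)$. Le Cam's two-point method [13] would then rule out any rate faster than $1/n$. Under (A1) the answer is different. Define
$$\mathcal N_\varepsilon(f)=\big\{r\mapsto f(r)e^{H(\log r)}:\ |H|\le\varepsilon,\ H\text{ is }\varepsilon\text{-Lipschitz}\big\}.$$
These laws differ from $f$ by at most $\varepsilon$ in log gain and in local exponent.

**Theorem 2** *Let $f$ satisfy (A1), let $\sigma\le\Lambda f(R)$, and suppose that $\sigma=0$ or (A3) holds. For $0<\varepsilon\le\min(1,b/2)$ and all $n$,*
$$\frac{c'}{J_n}\le\inf_{\check\theta}\ \sup_{\theta\in\Theta,\ \tilde f\in\mathcal N_\varepsilon(f)}\mathbb E_{\theta,\tilde f}\|\check\theta-\theta\|^2\le\frac C{J_n}.$$
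*The infimum is over all estimators, which may use $f$ and the noise law. The constant $c'>0$ also depends on $\varepsilon$ and $\mathcal I$. The upper bound is attained by $\hat\theta$.*

*Proof:* For the upper bound, take $m=n$, $h=\sigma$ and $y_{\min}=ef(R)+\sigma$. Every $\tilde f\in\mathcal N_\varepsilon(f)$ satisfies (A1) and (A2) with constants $b/2$, $B+1$ and $e(e+\Lambda)$. Replacing $f$ by $\tilde f$ changes $J_n$ by a factor of at most $e^2$, so Theorem 1 applies.

For the lower bound, we let constants depend on $\varepsilon$ and $\mathcal I$, and we leave the sensors unsorted. Let $\theta_0$ be the center of the cube. Choose $\theta_1$ at distance $\delta=\sqrt{c_0/J_n}$ from it, with $c_0$ small enough that $\theta_1\in\Theta$. Put
$$t_j=\log\|x_j-\theta_0\|,\qquad t_j'=\log\|x_j-\theta_1\|.$$
We construct a random law, independent of the sensors, that hides this displacement.

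**The random law.** For integers $i\le\lceil\log\sqrt d\rceil$, set
$$I_i=(i-1,i],\qquad k_i=ne^{id},\qquad\eta_{(i)}=\sigma/f(e^i),\qquad\delta_{(i)}=\delta e^{-i},\qquad\Delta_i=\eta_{(i)}+\delta_{(i)}.$$
Thus $\eta_{(i)}=\eta_{k_i}\le C$ and $\delta_{(i)}=\delta_{k_i}$. For each integer $l\ge0$ with $2^l\Delta_i\le1$, and each $z\in2^l\Delta_i\mathbb Z$ within distance $1/2$ of $I_i$, define the tent function
$$\phi_{i,l,z}(t)=c_1\varepsilon\,2^{3l/4}\Delta_i\Big(1-\frac{|t-z|}{2^l\Delta_i}\Big)_+.$$
There are finitely many tents. Let $H=\sum\xi_{i,l,z}\phi_{i,l,z}$, where the coefficients are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$.

A tent of level $l$ has height and slope at most $c_1\varepsilon2^{-l/4}$. At any point, at most ten tents of each level are nonzero. For a small absolute constant $c_1$, the law $f(r)e^{H(\log r)}$ therefore always belongs to $\mathcal N_\varepsilon(f)$.

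**Private coefficients.** Define
$$\Gamma_j=\min\big\{1,\ |t_{j'}-t_j|,\ |t_{j'}'-t_j|:\ j'\ne j\big\}.$$
Suppose that $t_j\in I_i$, and call sensor $j$ *isolated* if $\Gamma_j\ge2\Delta_i$. For an isolated sensor, take the largest $l$ with $2^{l+1}\Delta_i\le\Gamma_j$, and a tent of type $(i,l)$ whose center is nearest to $t_j$. This tent vanishes at $t_{j'}$ and $t'_{j'}$ for every $j'\ne j$. Its value $\phi_j$ at $t_j$ satisfies
$$\phi_j\ge c\Delta_i(\Gamma_j/\Delta_i)^{3/4}.\tag{8}$$
Let $\phi_j'$ be its value at $t_j'$, and call its coefficient $\xi_j$ *private*. Distinct isolated sensors have distinct private coefficients. For the other sensors put $\phi_j=\phi_j'=0$.

Reveal the locations and all coefficients that are not private. The revealed information has the same law under $\theta_0$ and $\theta_1$. Given it, the readings are independent. Under the two hypotheses they have the forms
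$$e^{\mu_j+\phi_j\xi_j}+w_j\qquad\text{and}\qquad e^{\mu_j'+\phi_j'\xi_j}+w_j,$$
where $\mu_j,\mu_j'$ are known. Let $\mathrm{Hel}_j^2\le2$ be the squared Hellinger distance between these two laws. We claim that
$$\mathrm{Hel}_j^2\le C\,\frac{\delta_{(i)}^2}{\Delta_i^2}\min\big\{1,(\Delta_i/\Gamma_j)^{3/2}\big\}.\tag{9}$$

If $\delta_{(i)}\ge1/10$, the right side is bounded below, and (9) holds for large $C$. Otherwise $|t_j-t_j'|\le4\delta_{(i)}$, so
$$|\mu_j-\mu_j'|+|\phi_j-\phi_j'|\le C\delta_{(i)}.$$
For each value of $\xi_j$, the two signals then differ by at most $Cf(e^i)\delta_{(i)}$. If $\sigma>0$, (A3) and convexity give $\mathrm{Hel}_j^2\le C\delta_{(i)}^2/\eta_{(i)}^2$. Together with $\mathrm{Hel}_j^2\le2$, this gives $\mathrm{Hel}_j^2\le C\delta_{(i)}^2/\Delta_i^2$, a bound that is trivial when $\sigma=0$. This proves (9) for sensors that are not isolated.

For an isolated sensor we use $\xi_j$ instead of the noise. The square root of its density is Lipschitz with compact support. Hence $\mathrm{Hel}^2(\xi,s+(1+s')\xi)\le C(s^2+s'^2)$: this is immediate for $|s|,|s'|\le1/2$, and otherwise follows from $\mathrm{Hel}^2\le2$. Exponentiating and adding independent noise cannot increase Hellinger distance. Thus $\mathrm{Hel}_j^2\le C\delta_{(i)}^2/\phi_j^2$, and (8) completes the proof of (9).

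**Summing over sensors.** Each $t_{j'}$ and $t'_{j'}$ has density at most $d\omega_de^{dt}$. Consequently, when $t_j\in I_i$,
$$\mathbb P(\Gamma_j\le s\mid x_j)\le Ck_is\qquad(0<s<1).$$
Splitting the values of $\Gamma_j/\Delta_i$ into dyadic ranges shows that the minimum in (9) has conditional mean at most $C\min\{1,(k_i+1)\Delta_i\}$. The expected number of $t_j$ in $I_i$ is at most $\omega_dk_i$. Therefore
$$\mathbb E\sum_j\mathrm{Hel}_j^2\le C\sum_ik_i\frac{\delta_{(i)}^2}{\Delta_i^2}\min\{1,(k_i+1)\Delta_i\}.$$
A term with $k_i\ge1$ is at most $Ck_i\psi_{k_i}$. The $k_i$ are geometric and at most $Cn$, so by Lemma 1(a) these terms sum to at most $C\Psi_n(\delta)$. A term with $k_i<1$ is at most $Cn\delta e^{i(d-1)}$. Since $d\ge2$, these terms sum to at most $C\delta n^{1/d}\le C\delta\sqrt{J_n}$.

Squared Hellinger distance is subadditive over independent coordinates. By Lemma 1(b), the two laws of the data, averaged over $H$, thus satisfy
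$$\mathrm{Hel}^2\le C(c_0+\sqrt{c_0})\le1/4$$
for small $c_0$. Their total variation distance is then at most $1/2$. For every point $z$, $\|z-\theta_0\|^2+\|z-\theta_1\|^2\ge\delta^2/2$. Integrating against the smaller of the two densities shows that every estimator has average risk at least $\delta^2/8=c_0/(8J_n)$. ∎

## 5. POWER-LAW ATTENUATION

Fix $\sigma>0$ and a law satisfying (A1) with $f(r)\asymp r^{-\beta}$. In this section constants may depend on all fixed parameters. We have $\eta_k\asymp(k/n)^{\beta/d}$. With $k'=n^{\beta/(\beta+2d)}$ and $k''=n^{\beta/(\beta+d)}$, formula (2) gives
$$a_k\asymp\begin{cases}n^{2/d}k^{3-2/d},&k\le k',\\ n^{(\beta+2)/d}k^{1-(\beta+2)/d},&k'\le k\le k'',\\ (n/k)^{(2\beta+2)/d},&k\ge k''.\end{cases}$$
Summing over $k$ yields Table 1.

| Exponent | Order of $1/J_n$ |
|---|---|
| $\beta>2d-2$ | $n^{-4(\beta+1)/(\beta+2d)}$ |
| $\beta=2d-2$ | $1/(n^2\log n)$ |
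| $d/2-1<\beta<2d-2$ | $n^{-(3\beta+2)/(\beta+d)}$ |
| $\beta=d/2-1>0$ | $1/(n\log n)$ |
| $0<\beta<d/2-1$ | $1/n$ |

**Table 1.** Mean squared error at fixed noise. Each rate is attained under (A1) and (A2), and is locally minimax under (A3).

For example, $\beta=4$ in the plane gives $n^{-5/2}$, and $\beta=2$ in three dimensions gives $n^{-8/5}$. For $d=2$ and $2\le\beta\le4$, the same sums show that $J_m\asymp J_n$ whenever $m\ge\sqrt n$. When $\sigma=0$, formula (2) gives $J_n\asymp n^4$ for every law satisfying (A1).

The planar inverse-square law sits at the first transition in Table 1. In this case we can compute the counterpart of the variance constant of [1].

**Theorem 3** *Let $d=2$, $f(r)=\alpha r^{-2}$ and $\theta\in\Theta$. Fix a noise law on $[0,\sigma]$, $\sigma>0$, with variance $\sigma_w^2$. Fix $h>0$ and $y_{\min}\ge f(R)+\sigma$, and let $\sqrt n\le m\le n$. Then*
$$\lim_{n\to\infty}n^2\log n\ \mathbb E\|\hat\theta-\theta\|^2=\frac2{\pi^2\alpha}\Big(h+\frac{2\sigma_w^2}h\Big).$$

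*Remark:* If $\sigma_w>0$, the best bandwidth is $h=\sqrt2\,\sigma_w$, which gives the constant $4\sqrt2\,\sigma_w/(\pi^2\alpha)$.

*Proof:* Put $L=n^2\log n\asymp J_m$. On $\Omega$, the projection acts only if $\|\tilde\theta-\theta\|>1/2$. By (6), (7) and the fourth-moment bound after (3),
$$\mathbb E\|\hat\theta-\theta\|^2=\mathbb E[V1_\Omega]+O(L^{-2}).$$
By (7), $LV1_\Omega$ is bounded in mean square. It therefore suffices to find the limit of $LV$ in probability.

Set $\bar r_k^2=2k/(\pi n)$ and $\bar y_k=\alpha/\bar r_k^2$. Rescale the weights to $g_k=\bar r_k^{-4}\ell_k^{-2}$, which leaves $V$ unchanged. Let $\mathcal C=\{k:n^{1/3}\le k\le\sqrt n/\log n\}$. With probability tending to one, every index in $\mathcal C$ is at most $K$.

**Indices outside $\mathcal C$.** By the tail bounds in the proof of Lemma 2, $\max_jnU_j/j$ and $\max_jj/(nU_j)$ are $O_P(1)$. Lemma 2 and (4) then show that the $k$th terms of $A$ and $Q$ have norm $O_P(1)Y_k$, uniformly in $k$, where
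$$Y_k=(n/k)(E_{2k-1}/k+\eta_k)^{-2},\qquad\eta_k=\sigma k/(\alpha n).$$
Since $\mathbb P(E_j^{-2}>t)\le t^{-1/2}$, a sum of $l$ such variables is $O_P(l^2)$. Hence
$$\sum_{k<n^{1/3}}Y_k\le n^{4/3}\sum_{k<n^{1/3}}E_{2k-1}^{-2}=O_P(n^2).$$
Also,
$$\mathbb EY_k\le(n/k)\min(k/\eta_k,\eta_k^{-2})\le C\min(n^2/k,n^3/k^3).$$
The indices above $\sqrt n/\log n$ therefore contribute $O_P(n^2\log\log n)$. Both contributions are $o_P(L)$.

**Indices in $\mathcal C$.** Write $\sim$ for a ratio that tends to one in probability, uniformly on $\mathcal C$. Binomial concentration gives $U_{2k-1}\sim U_{2k}\sim2k/n$. Here $T(y)=\pi\alpha\,\mathbb E(y-w)^{-1}$, so $yT(y)\to\pi\alpha$ and $-yT'(y)/T(y)\to1$ as $y\to\infty$. It follows that
$$y_{2k-1}\sim y_{2k}\sim\bar y_k,\qquad y_{2k-1}-y_{2k}\sim\tau_k:=\frac{\bar y_kE_{2k-1}}{2k},\qquad\ell_k\sim\frac{\tau_k+h}{\bar y_k}.$$
The $\tau_k$ are independent exponentials whose rates $\lambda_k=2k/\bar y_k$ tend to zero uniformly.

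Given the readings, the sensors are independent. The conditional law of $w_j$ has density proportional to $(y_j-w)^{-2}$ with respect to the noise law. For the sensors in question, this density tends to one uniformly. Moreover,
$$e_k=-\frac{\alpha\,(y_{2k-1}-y_{2k}-w_{2k-1}+w_{2k})}{2(y_{2k-1}-w_{2k-1})(y_{2k}-w_{2k})},\qquad\mathbb E[D_kD_k^T\mid\mathcal G]=\frac{r_{2k-1}^2+r_{2k}^2}2I.$$
The conditional means of the $k$th terms of $A$ and $Q$, given the readings, are thus asymptotic to $\alpha^{-1}\bar y_k^3\varphi_A(\tau_k)I$ and $\alpha^{-1}\bar y_k^3\varphi_Q(\tau_k)I$, where
$$\varphi_A(t)=\frac1{(t+h)^2},\qquad\varphi_Q(t)=\frac{t^2+2\sigma_w^2}{4(t+h)^4}.$$
For either function, $\mathbb E\varphi(\tau_k)\sim\lambda_k\int_0^\infty\varphi$. Direct calculation gives
$$\int_0^\infty\varphi_A=\frac1h,\qquad\int_0^\infty\varphi_Q=\frac{h^2+2\sigma_w^2}{12h^3},\qquad\sum_{k\in\mathcal C}\frac{\bar y_k^3\lambda_k}\alpha=\sum_{k\in\mathcal C}\frac{\pi^2\alpha n^2}{2k}\sim\frac{\pi^2\alpha L}{12}.$$

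On an event determined by the readings, whose probability tends to one, all these terms have norm at most $C\bar y_k^3\le Cn^2$. Independent positive semidefinite terms of this size, with total mean $O(L)$, have total variance $O(n^2L)=o(L^2)$. Apply Chebyshev's inequality first to the sums of $\bar y_k^3\varphi(\tau_k)$, and then conditionally on the readings. We obtain, in probability,
$$\frac AL\to\frac{\pi^2\alpha}{12h}I,\qquad\frac QL\to\frac{\pi^2\alpha(h^2+2\sigma_w^2)}{144h^3}I.$$
Substituting in (3) gives the stated limit. ∎

## 6. DISCUSSION

For RSS laws satisfying (A1), the $1/n$ variance of kernel averaging is a limitation of the estimator whenever $\beta>d/2-1$. Pairwise averaging keeps its unbiasedness and closed form, and attains the rate in (2). Under (A3), Theorem 2 shows that knowing the gain and local exponent to within any fixed positive tolerance does not improve that rate. An estimator that knows $f$ exactly is not subject to this bound.

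Several questions remain. Theorems 1 and 3 cover the uniform noise simulated in [1], but Theorem 2 does not, because uniform noise violates (A3). Theorem 3 gives the constant of our estimator, which we do not claim is the minimax constant. Its proof has error terms that decay only logarithmically, and we have not studied small networks by simulation. Finally, real receivers saturate close to a source, and the rates at fixed noise rely on the sensors nearest the source being unsaturated.
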